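# Partial Least Squares, Conjugate Gradient and Memory: Several Responses and Nonlinear Weights

Claude

*Autonomous unpublished manuscript*

## 1 Synopsis and Outline

Calibration problems often have more than one response. One then fits an $n\times q$ matrix $B$ by $AX$, where $A$ is an $n\times m$ design matrix. Partial least squares (PLS) builds the fit one weight vector at a time, taking each weight from the covariance between the predictors and the current residuals. Many variants smooth or threshold this vector before using it.

The case of one response and unaltered weights is well understood. Faber [11, Theorem 5] proved that the PLS prediction formula minimizes the residual over a Krylov space. PLS can therefore be replaced by the conjugate gradient algorithm *Orthomin*, which carries a single direction vector from step to step. The connection also appears in [13,21]. Krämer, Boulesteix and Tutz [16] extended it, for one response, to weights multiplied by a symmetric positive definite matrix.

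With several responses the bidiagonal structure behind these results is lost. The standard algorithms [7,15], including the recent one of Engstrøm [10], compute each direction from all of its predecessors. Block conjugate gradient [18] is not a substitute, since it searches different spaces.

The main purpose of this paper is to extend Faber's theorem to several responses and to nonlinear weights, and to prove a converse. We take each weight to be $\Phi(s)$, where $s$ is the covariance of the predictors with some combination of the residuals. The *weight rule* $\Phi$ is any map on $\mathbb R^m\setminus\{0\}$ with

$$\Phi(\tau x)=\tau\Phi(x)\quad(\tau\ne0),\qquad x^T\Phi(x)>0. \tag{1.1}$$

Let $\sigma_q(\Phi)$ be the least number of vectors which a linear recursion must carry in order to turn the weights into the PLS directions. The worst case is taken over all data and all choices of the residual combinations; Section 3 gives the precise definition. Define the *asymmetry* $\rho(\Phi)$ to be the least rank of the kernel

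$$\kappa(x,y)=\mu(y)\,x^T\Phi(y)-\mu(x)\,y^T\Phi(x),\qquad x,y\in O, \tag{1.2}$$

where $O$ is a dense open set and $\mu$ is a scalar function without zeros on $O$. Classical PLS has $\rho=0$. Working in exact arithmetic, with $m\ge2$, we prove the following.

1. An explicit *Orthomin* algorithm with $q+\rho$ auxiliary vectors produces the PLS solutions, as long as the covariance vectors lie in $O$. It neither deflates $A$ nor inverts a matrix. For classical PLS it applies to every run and carries $q$ vectors, however many factors are extracted.
2. For classical PLS with the usual singular vector weights, we find the worst case for every individual design.
3. For a linear rule $\Phi(x)=Fx$,
$$\sigma_q=\min\{q+\operatorname{rank}(F-F^T),\ \lfloor m/2\rfloor\}.$$
4. For a continuous rule and $m\ge2q+2$, we have $\sigma_q\ge q$. Equality holds exactly when $\Phi$ is, up to scalar factors, a symmetric positive definite matrix.
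5. For a real analytic rule,
$$\sigma_q(\Phi)=q+\rho(\Phi)$$
whenever either side is at most $m/10$.

The last statement is our main result. It implies that an analytic variant of PLS has a short recursion only if its rule is a rescaled symmetric matrix plus a correction confined to a small subspace. For $q=1$ it can also be read as a classification of the analytic preconditioners satisfying (1.1) for which flexible conjugate gradient [17] has an exact short recursion on every problem.

The question is in the spirit of the Faber–Manteuffel theorem [12], which concerns one fixed linear operator. For one right hand side and a linear operator, the idea of paying for a skew part of low rank with extra vectors is due to Barth and Manteuffel [1]; see also [2,3]. Statement 4 is a relative of Birkhoff's theorem that symmetric orthogonality forces an inner product [4], and statement 5 rests on a finite rank version of that phenomenon. We know of no earlier short recursion for PLS with several responses, and of no earlier converse for nonlinear weights.

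Sections 2 and 3 review PLS and recursions for its directions. The algorithm is given in Section 4. Section 5 reduces lower bounds to a geometric problem, and Section 6 treats linear and continuous rules. The main result is proved in Section 7, and Section 8 is a summary. The appendices discuss implementation and show that smoothness cannot replace analyticity.

## 2 The Least Squares Approach

We write PLS in deflation form.

**Algorithm 1:** *PLS with weight rule $\Phi$.*

Initialize $A_0=A$, $B_0=B$. Iterate while $S_i=A_i^TB_i\neq0$,

1. choose a *mixing vector* $c_i\in\mathbb R^q$ with $s_i=S_ic_i\ne0$,
2. $w_i=\Phi(s_i)$, $\ t_i=A_iw_i$,
3. $P_i=A_i^Tt_i/\|t_i\|^2$, $\ Q_i=B_i^Tt_i/\|t_i\|^2$,
4. $A_{i+1}=A_i-t_iP_i^T$, $\ B_{i+1}=B_i-t_iQ_i^T$.

Let $W,P,Q$ have the columns $w_i,P_i,Q_i$ for $i<k$. The solution with $k$ factors is

$$X_k=W(P^TW)^{-1}Q^T. \tag{2.1}$$

In *classical PLS*, $\Phi$ is the identity and $c_i$ is a dominant right singular vector of $S_i$. Unless we say otherwise, any choice of the $c_i$ is allowed.

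Let $T_i$ be the span of $t_0,\dots,t_{i-1}$, and let $\Pi_i$ be the orthogonal projector on $T_i$. The following facts are standard for classical PLS [15].

**Lemma 1.** *The $t_i$ are nonzero and orthogonal, and*

$$A_i=(I-\Pi_i)A,\quad B_i=(I-\Pi_i)B,\quad S_i=A^TB_i,\quad T_i=A\operatorname{span}\{w_0,\dots,w_{i-1}\}.$$

*The matrix $P^TW$ is unit upper triangular, and the columns $p_i$ of $W(P^TW)^{-1}$ satisfy $Ap_i=t_i$. Moreover $X_k$ minimizes $\|AX-B\|_F$ over all $X$ with columns in the span of $w_0,\dots,w_{k-1}$.*

*Proof.* Assume the displayed relations for $i$. Then $t_i=(I-\Pi_i)Aw_i$ is orthogonal to $T_i$. It is nonzero because $(B_ic_i)^Tt_i=s_i^Tw_i\neq0$. Step 4 projects it out, which gives the relations for $i+1$.

Next, $P_i^Tw_j=t_i^TAw_j/\|t_i\|^2$ is the coefficient of $t_i$ in $Aw_j$. This proves the triangular form and $Ap_i=t_i$. Finally $AX_k=\sum_{i<k}t_iQ_i^T=\Pi_kB$. ∎

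Thus the weights are independent, and a run has at most $\operatorname{rank}A\le m$ steps. Multiplying the weights by nonzero scalars changes none of $T_i,B_i,S_i,X_i$. Since $B_i$ is orthogonal to $T_i$, we also have

$$s_i^Tw_j=0\qquad(i>j). \tag{2.2}$$

## 3 Conjugate Gradient Recursions

The directions $p_i$ are conjugate with respect to $A^TA$, and $X_{i+1}=X_i+p_iQ_i^T$. The issue is how much must be remembered in order to form them.

We say that a run has a *recursion of order $\nu$* if there are $m\times\nu$ matrices $M_i$ with

$$M_0=0,\qquad p_i=w_i+M_ia_i,\qquad M_{i+1}=M_i\Lambda_i+w_ih_i^T. \tag{3.1}$$

The coefficients $a_i,\Lambda_i,h_i$ may depend on the data in any way. *Orthomin* has order one, with $M_i=p_{i-1}$. Recursions that keep several previous directions, or several running sums, are also of this form. All our lower bounds refer to (3.1).

The *order of a run* is the least possible $\nu$. We define $\sigma_q(\Phi)$ to be the largest order over all $n$, all data $A,B$ of sizes $n\times m$ and $n\times q$, and all mixing vectors. It is nondecreasing in $q$, since zero responses may be appended.

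Consider the matrix $P^TW$ of a whole run. Let $R_k$ be the rank of its block with rows $i<k$ and columns $j\ge k$. The next lemma is the usual rank criterion for time-varying linear systems [9]; see [20] for its use with first-order methods.

**Lemma 2.** *The order of a run is $\max_kR_k$.*

*Proof.* The corresponding block of $(P^TW)^{-1}$ also has rank $R_k$. Expand each $p_j$, $j\ge k$, in the weights and retain only the terms in $w_0,\dots,w_{k-1}$. The resulting vectors span a space $\mathcal M_k$ of dimension $R_k$.

Under (3.1), $\mathcal M_k$ lies in the range of $M_k$, so $R_k\le\nu$. Conversely, $p_k-w_k\in\mathcal M_k$ and $\mathcal M_{k+1}\subseteq\mathcal M_k+\operatorname{span}\{w_k\}$. Hence any matrices whose columns span the $\mathcal M_k$ satisfy (3.1). ∎

**Lemma 3.** *For every $k$,*

$$R_k=\operatorname{rank}\big[(s_i-S_kc_i)^Tw_j\big]_{i<k\le j}.$$

*Proof.* For $i<k$ we have $(B_i-B_k)c_i=\sum_{l=i}^{k-1}t_lQ_l^Tc_i$. The coefficient of $t_i$ is $s_i^Tw_i/\|t_i\|^2\neq0$, so these vectors form a basis of $T_k$. Use them in place of the $t_i$ in the matrix $[t_i^TAw_j]_{i<k\le j}$. ∎

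## 4 The *Orthomin* Algorithm for Several Responses

Suppose that the kernel (1.2) is factored as

$$\kappa(x,y)=\eta(x)^T\zeta(y),\qquad \eta,\zeta:O\to\mathbb R^r. \tag{4.1}$$

For a linear rule $F$ we may take $\mu=1$, $O=\mathbb R^m\setminus\{0\}$ and $r=\operatorname{rank}(F-F^T)$.

**Algorithm 2:** *Orthomin for $q$ responses.*

Initialize $X_0=0$, $S_0=A^TB$, $G_0=0\in\mathbb R^{m\times q}$, $H_0=0\in\mathbb R^{m\times r}$. Iterate while $S_i\ne0$,

1. $s_i=S_ic_i$, $\ w_i=\mu(s_i)\Phi(s_i)$, $\ \gamma_i=S_i^Tw_i$,
2. $d_i=(w_i-H_i\zeta(s_i))/(s_i^Tw_i)$,
3. $G_{i+1}=G_i+d_ic_i^T$, $\ H_{i+1}=H_i+d_i\eta(s_i)^T$,
4. $p_i=G_{i+1}\gamma_i$,
5. $X_{i+1}=X_i+p_i\gamma_i^T/\|Ap_i\|^2$, $\ S_{i+1}=S_i-A^TAp_i\gamma_i^T/\|Ap_i\|^2$.

**Theorem 1.** *Consider a run of Algorithm 1 with every $s_i$ in $O$. With the same mixing vectors, Algorithm 2 produces the solution (2.1) for every $k$, and hence the least squares minimizer of Lemma 1. It does so by a recursion of order $q+r$.*

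*Proof.* Rescale the weights of Algorithm 1 by $\mu(s_i)$. We show that its quantities satisfy the equations of Algorithm 2.

By (2.2), the matrix $\Omega=[s_i^Tw_j]$ is upper triangular with nonzero diagonal. For $i<j$,

$$\Omega_{ij}=s_i^Tw_j-s_j^Tw_i=\eta(s_i)^T\zeta(s_j).$$

Steps 2 and 3 therefore say that $w_j=\sum_{i\le j}d_i\Omega_{ij}$. In other words, the $d_i$ are the columns of $W\Omega^{-1}$. It follows that every $p$ in the span of $w_0,\dots,w_j$ has the expansion

$$p=\sum_{i\le j}d_i\,(s_i^Tp). \tag{4.2}$$

For $i\le j$, the columns of $B_i-B_j$ lie in $T_j$, and so does $Aw_j-t_j$. Both $t_j$ and $B_j$ are orthogonal to $T_j$. Hence

$$s_i^Tp_j=c_i^TB_i^Tt_j=c_i^TB_j^Tt_j=c_i^TB_j^TAw_j=c_i^T\gamma_j.$$

Substitution in (4.2) gives $p_j=G_{j+1}\gamma_j$. The same calculation gives $Q_j=\gamma_j/\|Ap_j\|^2$, from which step 5 follows.

Since $c_j^T\gamma_j=s_j^Tw_j$, we may also write $p_j=w_j+G_j\gamma_j-H_j\zeta(s_j)$. Thus (3.1) holds with $M_j=[G_j\ \ H_j]$. ∎

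For $q=1$, $c_i=1$ and $\Phi$ the identity, step 4 becomes

$$p_i=\|s_i\|^2\sum_{j\le i}\frac{s_j}{\|s_j\|^2}=s_i+\frac{\|s_i\|^2}{\|s_{i-1}\|^2}\,p_{i-1}.$$

This is the formula of Hestenes and Stiefel [14]. The weights then span the Krylov space of $A^TA$ and $A^TB$, and we recover Faber's theorem.

For classical PLS the number of vectors needed can be found design by design.

**Theorem 2.** *Let $A$ have rank $N\ge1$, and let $N_1$ be the largest multiplicity of a nonzero singular value. The largest order of classical PLS, over all $B$ with $q$ columns, is*

$$h=\min\{q,\ \lfloor N/2\rfloor,\ N-N_1\}.$$

*Proof.* The bound $q$ is Theorem 1, and $\lfloor N/2\rfloor$ follows from the size of $P^TW$. Next, $R_k$ is the rank of $[t_i^TAA^TB_jc_j]_{i<k\le j}$. Here $t_i$ is in the range of $A$ and is orthogonal to $B_jc_j$. We may therefore subtract from $AA^T$ any multiple of the projector on that range, which gives $R_k\le N-N_1$.

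For the lower bound, sort the nonzero singular values. For $a=1,\dots,h$, pair number $a$ with number $a+\max(N_1,h)$. The pairs are disjoint, and the two values in each pair differ. Let $v_a,v_a'$ be the right singular vectors of pair $a$, and let $\lambda_a,\lambda_a'$ be the squared singular values. Choose $B$ so that $A^TB$ has the columns $\theta_a(v_a+v_a')$, followed by zeros.

These columns lie in orthogonal invariant planes of $A^TA$. Each step therefore selects the longest column and changes only that one. The first step on column $a$ makes it a multiple of $v_a-v_a'$ and multiplies its length by $|\lambda_a-\lambda_a'|/(\lambda_a+\lambda_a')<1$. The second step annihilates it.

Take the $\theta_a$ close to 1 and such that no ties occur. The first $h$ steps then visit each plane once, and so do the next $h$. The block defining $R_h$ has exactly one nonzero entry in each row and column, proportional to $\lambda_a-\lambda_a'$. Hence $R_h=h$. ∎

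**A note on truncation.** The auxiliary vectors cannot simply be the last few directions. Let $q=2$, $N\ge3$ and $N_1=1$. Take the first column of $A^TB$ to be $v+\epsilon v'$, for two right singular vectors $v,v'$ in the row space of $A$. Let the second have length $1/2$ and nonzero components along exactly the other $N-2$. For small $\epsilon\ne0$, classical PLS takes one step on the first column and $N-2$ on the second, and then returns to the first. The upper right corner of $P^TW$ is nonzero, so the last direction involves $p_0$.

## 5 Chains and Lower Bounds

Guided by (2.2), we call a sequence $x=(x_1,\dots,x_l)$ of nonzero vectors a *chain* if $x_i^T\Phi(x_j)=0$ for $i>j$. Deleting or rescaling members of a chain leaves a chain. The vectors that may follow $x$ are the nonzero elements of

$$Y(x)=\{y:\ y^T\Phi(x_j)=0\text{ for all }j\}.$$

If a chain is cut into two consecutive parts $(x,y)$, its *cross matrix* is $\Omega(x,y)=[x_i^T\Phi(y_j)]$. Let $\alpha=\alpha(\Phi)$ be the largest rank of a cross matrix.

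For a chain $x$, the matrix $[x_i^T\Phi(x_j)]$ is triangular with positive diagonal. Hence the $x_i$ are independent, the $\Phi(x_j)$ are independent as functionals on any subspace containing $x$, and

$$\mathbb R^m=\operatorname{span}(x)\oplus Y(x).$$

This gives a Gram–Schmidt process. From independent vectors $v_1,\dots,v_l$ we obtain a chain with the same successive spans, by taking $x_j$ to be the component of $v_j$ in $Y(x_1,\dots,x_{j-1})$. The process fixes chains, and it is continuous if $\Phi$ is. In particular, every chain in a subspace extends to a chain which is a basis of that subspace.

We shall use the Borsuk–Ulam theorem in the following form: a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d'}$, with $d'<d$, has a zero.

**Lemma 4.** *Let $\Phi$ be continuous, and let $x$ be a chain of length $l$ in a subspace $Z$ with $\dim Z>l$. Then a vector of $Z$ can be inserted at any position so that the result is a chain.*

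*Proof.* To insert $z$ after $x_j$, we need a nonzero $z\in Z\cap Y(x_1,\dots,x_j)$ with $x_i^T\Phi(z)=0$ for $i>j$. These are $l-j$ odd conditions in a space of dimension $\dim Z-j$. ∎

Every chain occurs in PLS, and its members can be assigned to the responses at will.

**Lemma 5.** *Let $x_0,\dots,x_{l-1}$ be a chain, and give each index $i$ a label $a(i)\in\{1,\dots,q\}$. There is a run with $s_i=x_i$ in which $S_kc_i$ is the first of $x_k,x_{k+1},\dots$ with label $a(i)$, or zero if there is none.*

*Proof.* Let $e_0,\dots,e_{l-1}$ be the unit vectors of $\mathbb R^l$. Put

$$z_j=\sum_{i\ge j,\ a(i)=a(j)}e_i.$$

These vectors form a basis, so the equations $A^Tz_j=x_j$ define $A$. Let column $a$ of $B$ be the sum of the $e_i$ with label $a$, and let $c_j$ select column $a(j)$.

Suppose that $T_j$ is spanned by $e_0,\dots,e_{j-1}$. Then $B_jc_j=z_j$, so $s_j=x_j$. For $i>j$ we have $z_i^TAw_j=x_i^T\Phi(x_j)=0$. These $z_i$ span the same space as the $e_i$ with $i>j$. Hence $T_{j+1}$ is spanned by $e_0,\dots,e_j$.

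By induction, $B_k$ is $B$ with its first $k$ rows set to zero. The formula for $S_kc_i$ follows. ∎

**Lemma 6.** *For every weight rule, $\alpha\le\sigma_q\le\min\{q+\alpha,\lfloor m/2\rfloor\}$.*

*Proof.* The $s_i$ of a run form a chain of length at most $m$, and $S_k$ has rank at most $q$. Lemmas 2 and 3 give the upper bound.

For the lower bound, take a chain $(x,y)$ whose cross matrix has rank $\alpha$. Apply Lemma 5 to $(\theta x,y)$ with a single label. The matrix of Lemma 3 is $[(\theta x_i-y_1)^T\Phi(y_j)]$, which has rank at least $\alpha$ for large $\theta$. ∎

As an example, consider soft thresholding [19], where

$$\Phi(x)_i=\operatorname{sign}(x_i)\max\{|x_i|-\tau\|x\|_\infty,0\},\qquad0<\tau<1.$$

Let $h=\lfloor m/2\rfloor$. The $h$ vectors $e_i+\tau e_{h+i}$, followed by the $h$ vectors $e_{h+i}$, form a chain with cross matrix $\tau(1-\tau)I$. Thus $\sigma_q=\lfloor m/2\rfloor$, however small the threshold.

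We now show that each response costs one further vector.

**Lemma 7.** *Let $\Phi$ be continuous and $m\ge2(q+r)$. Suppose that $(x,z,y)$ is a chain whose parts have lengths $r,q,r$, with $\Omega(x,z)=0$ and $\Omega(x,y)$ nonsingular. Then $\sigma_q\ge q+r$.*

*Proof.* By Lemma 4, insert $q$ vectors $x'_1,\dots,x'_q$ in front. Apply Lemma 5 to $(\theta x',x,z,y)$, giving label $a$ to $x_a'$ and $z_a$, and label 1 to all other members.

Take $k=q+r$. The matrix of Lemma 3 pairs the vectors $\theta x_a'-z_a$ and $x_i-z_1$ with the vectors $\Phi(z_b)$ and $\Phi(y_j)$. At $\theta=0$ it is row equivalent to

$$\begin{pmatrix}[z_a^T\Phi(z_b)]&\Omega(z,y)\\0&\Omega(x,y)\end{pmatrix},$$

which is nonsingular. It remains nonsingular for small $\theta\neq0$. ∎

**Lemma 8.** *If $\Phi$ is continuous, $0\le r\le\alpha$ and $m\ge\max\{3r+q,\,2r+2q\}$, then $\sigma_q\ge q+r$.*

*Proof.* Choose a chain $(x,y)$ with a nonsingular $r\times r$ cross matrix. For $a=1,\dots,q$, choose a nonzero $z_a\in Y(x,z_1,\dots,z_{a-1})$ with $x_i^T\Phi(z_a)=y_i^T\Phi(z_a)=0$ for all $i$. This is possible because there are $2r$ odd conditions in a space of dimension at least $m-r-q+1>2r$. Now apply Lemma 7. ∎

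## 6 Linear and Continuous Weight Rules

**Theorem 3.** *Let $\Phi(x)=Fx$, where $x^TFx>0$ for $x\neq0$, and put $\rho_F=\operatorname{rank}(F-F^T)$. Then*

$$\sigma_q=\min\{q+\rho_F,\lfloor m/2\rfloor\}.$$

The proof uses one construction, which we shall need again in Section 7.

**Lemma 9.** *For such a rule, let $0\le r\le\rho_F$ and $0\le l\le m-2r$. There is a chain $(x,z,y)$ with parts of lengths $r,l,r$ such that $\Omega(x,z)=0$ and $\Omega(x,y)$ is nonsingular. In particular, $\alpha\ge\min\{\rho_F,\lfloor m/2\rfloor\}$.*

*Proof.* We first find a subspace $Z$ of dimension $r$ with $\dim(FZ+F^TZ)=2r$. This problem is invariant under congruence. We may therefore take $F$ to be a direct sum of $m-\rho_F$ blocks $(1)$ and $\rho_F/2$ blocks

$$\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix},\qquad\beta\neq0,$$

where $\beta$ may vary from block to block.

Let $e,e'$ be the basis of a block of size two. The span of $e$ solves the problem for $r=1$ within that block. If $f,f'$ belong to two blocks of size one, the span of $e+f$ and $e'+f'$ solves it for $r=2$ within these three blocks.

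If $r\le\rho_F/2$, use $r$ pieces of the first kind. Otherwise use $\rho_F-r$ of the first kind and $r-\rho_F/2$ of the second. There are enough blocks of size one because $2r\le m$.

Let $x$ be a chain basis of $Z$. On $Y(x)=(FZ)^\perp$, the map $y\mapsto(x_i^TFy)_i$ has kernel $(FZ+F^TZ)^\perp$, of dimension $m-2r$. Its rank is therefore $r$. Choose a chain $z$ of length $l$ in the kernel and extend it to a chain basis of $Y(x)$. Among the added vectors there are $r$ with independent images, and we take these as $y$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1 and Lemma 6. For the lower bound, put $q'=\min\{q,\lfloor m/2\rfloor\}$ and $r=\min\{\rho_F,\lfloor m/2\rfloor-q'\}$. Lemmas 9 and 7 give $\sigma_q\ge\sigma_{q'}\ge q'+r$. ∎

The rules of [16] turn out to be the only continuous ones that attain the least possible order.

**Theorem 4.** *Let $\Phi$ be continuous and $m\ge2q+2$. Then $\sigma_q\ge q$. Equality holds if and only if there is a symmetric positive definite $F$ such that $\Phi(x)$ is parallel to $Fx$ for every $x$.*

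*Proof.* Lemma 8 gives $\sigma_q\ge q$, and it gives $\sigma_q\ge q+1$ unless $\alpha=0$. If $F$ exists, Theorem 1 gives equality. It remains to construct $F$ when $\alpha=0$, that is, when

$$y^T\Phi(x)=0\iff x^T\Phi(y)=0. \tag{6.1}$$

We follow the classical argument of [5]. The map induced by $\Phi$ on projective space has three properties.

It preserves collinearity. Indeed, if $x\in\operatorname{span}\{x',x''\}$, then (6.1) shows that every vector orthogonal to $\Phi(x')$ and $\Phi(x'')$ is orthogonal to $\Phi(x)$.

It is injective. If independent $x,x'$ had parallel images, some nonzero $y$ in their span would be orthogonal to both images. Then (6.1) would give $y^T\Phi(y)=0$.

It is onto. Given $\phi\ne0$, extend a chain basis of $\phi^\perp$ by one vector $x$. By (6.1), $\Phi(x)$ is parallel to $\phi$.

By the fundamental theorem of projective geometry, a collinearity preserving bijection of a real projective space of dimension at least two is induced by a matrix $F$. Since $x^TFx$ never vanishes for $x\ne0$, we may take it to be positive. By (6.1), $F^Tx$ is a multiple of $Fx$. Pairing both with $x$ shows that the multiple is 1. ∎

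The condition on $m$ is needed, since every rule has $\sigma_q\le q$ when $m\le2q+1$.

## 7 Conjugate Gradient and Nonlinear PLS

Throughout this section $\Phi$ is real analytic on $\mathbb R^m\setminus\{0\}$.

**Theorem 5.** *Let $\Phi$ be an analytic weight rule, $m\ge2$ and $q\ge1$. Then $\sigma_q(\Phi)\le q+\rho(\Phi)$. If either side is at most $m/10$, then*

$$\sigma_q(\Phi)=q+\rho(\Phi).$$

The task is to recover the scaling $\mu$ in (1.2) from a bound on cross matrices alone. We first find it on certain large subspaces, and then show that the pieces fit together. This takes four lemmas and some preliminary remarks.

The chains of length $l<\dim Z$ in a subspace $Z$ form a connected analytic manifold. This is because each successive member ranges over the nonzero vectors of a space of dimension at least two, which depends analytically on the earlier members. We call a property *generic* if it holds outside the zero set of an analytic function that is not identically zero. Finitely many generic properties hold together on a dense open set. By Lemma 4 the maps that delete members of a chain are onto, so *subchains of a generic chain are generic*.

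We shall also use two standard facts.

* **(F1)** An analytic map from a connected manifold onto a manifold is a submersion on a dense open set. Sard's theorem supplies one regular point, and analyticity does the rest.
* **(F2)** Suppose that linear maps $L,L'$ have dependent values at every point of a nonempty open set, and that $\operatorname{rank}L\ge2$. Then $L'$ is a multiple of $L$. Indeed, dependence is a polynomial condition and so holds everywhere, and one compares the ratios at $y$, $y'$ and $y+y'$ for independent $Ly,Ly'$.

**Lemma 10.** *Let $\dim Z\ge3r$, and let $v$ be an analytic vector function on $Z\setminus\{0\}$ whose values span at least $r$ dimensions. Then $v$ takes independent values on a generic chain of length $r$ in $Z$.*

*Proof.* It suffices to find one such chain. Suppose that there is none. Let $l$, with $1\le l<r$, be the greatest length of a chain in $Z$ on which $v$ takes independent values. Call such a chain $y$ of length $l$ *good*, and write $E(y)$ for the span of its values. By the maximality of $l$, if a good chain $y''$ lies in $Y(y)$, then $E(y'')=E(y)$.

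Since $3l<\dim Z$, a generic chain of length $3l$ splits into three good chains $(y,y',y'')$. Move $y$ to a nearby chain $\tilde y$ in $Z$, keeping $y'$ fixed. The $2l$ functionals defining $Z\cap Y(\tilde y)\cap Y(y')$ remain independent on $Z$, so this space moves continuously. By the Gram–Schmidt process it contains a chain close to $y''$, which is still good. Consequently $E(\tilde y)=E(y')$.

The first members of these chains $\tilde y$ fill an open subset of $Z$. On that set $v$ takes its values in $E(y')$, and by analyticity it does so everywhere. This contradicts $l<r$. ∎

In the next three lemmas we assume that

$$m\ge10\alpha+4. \tag{7.1}$$

The first is proved by differentiating a linear dependence at a point of maximal rank, a device familiar from the theory of locally linearly dependent operators [6].

**Lemma 11.** *There is a nonempty open set $\mathcal G$ of subspaces of codimension $\alpha+1$ with the following property. For each $Y\in\mathcal G$ there are a subspace $U\subseteq\mathbb R^m$ of codimension $\alpha$, a matrix $F$, and an analytic function $g$ on $Y\setminus\{0\}$ such that*

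$$u^T\Phi(y)=g(y)\,u^TFy\qquad(u\in U,\ y\in Y\setminus\{0\}). \tag{7.2}$$

*Proof.* Call a chain $(x,\xi)=(x_1,\dots,x_\alpha,\xi)$ *regular* if $[x_i^T\Phi(y_j)]$ is nonsingular for some $y_1,\dots,y_\alpha\in Y(x,\xi)$. Regular chains form an open set. They are dense, because $\Omega(x,y)$ is nonsingular for a generic chain $(x,\xi,y)$ of length $2\alpha+1$.

The map $(x,\xi)\mapsto Y(x,\xi)$ is onto the Grassmannian of subspaces of codimension $\alpha+1$. To see this, take a chain basis of such a subspace and insert $\alpha+1$ vectors in front by Lemma 4. By (F1), the images of the regular chains include a nonempty open set $\mathcal G$.

Fix a regular chain and put $Y=Y(x,\xi)$. Consider on $Y$ the function

$$y\mapsto\big(x_1^T\Phi(y),\dots,x_\alpha^T\Phi(y),\xi^T\Phi(y)\big).$$

Its values span at most $\alpha$ dimensions. Otherwise, since $\dim Y\ge3(\alpha+1)$, Lemma 10 would give a cross matrix of rank $\alpha+1$. Its first $\alpha$ coordinates are independent functions. Hence there is a unique $b(\xi)\in\operatorname{span}(x)$ with

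$$(\xi+b(\xi))^T\Phi(y)=0\qquad(y\in Y(x,\xi),\ y\ne0). \tag{7.3}$$

Keep $x$ fixed and let $\xi$ vary slightly in $Y(x)$. The chain remains regular, and $b$ is analytic. Indeed, $b$ solves the nonsingular linear system obtained by imposing (7.3) at the orthogonal projections of $y_1,\dots,y_\alpha$ on $Y(x,\xi)$.

For $\delta\in Y(x)$ and nonzero $y\in Y$, put

$$\xi_t=\xi+t\delta,\qquad y_t=y-\frac{y^T\Phi(\xi_t)}{\xi^T\Phi(\xi_t)}\,\xi.$$

Then $y_t\in Y(x,\xi_t)$, and $y_t=y$ at $t=0$. Differentiating (7.3) along this curve gives

$$(\delta+b'(\xi)\delta)^T\Phi(y)=g(y)\,y^T\Phi'(\xi)\delta,\qquad g(y)=\frac{(\xi+b(\xi))^T\Phi'(y)\xi}{\xi^T\Phi(\xi)}.$$

Since $Y(x)$ is complementary to $\operatorname{span}(x)$, the map $\delta\mapsto u=\delta+b'(\xi)\delta$ is injective. Its image $U$ has codimension $\alpha$. Any $F$ with $F^Tu=\Phi'(\xi)\delta$ satisfies (7.2). ∎

Fix such $U,F,g$ for each $Y\in\mathcal G$, and define on $Y\setminus\{0\}$ the skew kernel

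$$K_g(x,y)=g(x)\,x^T\Phi(y)-g(y)\,y^T\Phi(x).$$

**Lemma 12.** *Each $K_g$ has rank at most $3\alpha$. If $g,\tilde g$ belong to $Y,\tilde Y\in\mathcal G$, then on $Y\cap\tilde Y$ they differ by a nonzero constant factor.*

*Proof.* On $Z=Y\cap U$, equation (7.2) gives $g(y)\,y^TFy>0$ for $y\neq0$. Thus $g$ has no zeros there, and the quadratic form of $F$ is definite on $Z$.

The compression of $F$ or $-F$ to $Z$ is therefore a linear weight rule. By (7.2) it has the same chains in $Z$ as $\Phi$, and its cross matrices have the same ranks. Since $\dim Z\ge m-2\alpha-1\ge2\alpha+2$, Lemma 9 shows that the form $F-F^T$ has rank at most $\alpha$ on $Z$.

Now consider the skew form

$$[(z,w),(z',w')]=z^Tw'-z'^Tw \tag{7.4}$$

on the linear space $\{(z,w):z\in Y,\ w-Fz\in U^\perp\}$. On the subspace where $z\in U$, it equals $z^T(F-F^T)z'$ and has rank at most $\alpha$. That subspace has codimension at most $\alpha$, so the rank on the whole space is at most $3\alpha$. The pairs $(g(y)y,\Phi(y))$ belong to the space, and on them (7.4) is $K_g$. This proves the first claim.

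For the second, let $\tilde U,\tilde F$ belong to $\tilde Y$. For $y\in Y\cap\tilde Y$, let $Ly$ and $\tilde Ly$ be the orthogonal projections of $Fy$ and $\tilde Fy$ on $U\cap\tilde U$. By (7.2),

$$g(y)Ly=\tilde g(y)\tilde Ly.$$

The intersection of $Y,\tilde Y,U,\tilde U$ has dimension at least $m-4\alpha-2\ge2$. On it $L,\tilde L$ are injective and $g,\tilde g$ have no zeros. Hence both maps have rank at least two, and their values are dependent on a nonempty open subset of $Y\cap\tilde Y$. By (F2), $\tilde L=cL$ with $c\ne0$. Then $g=c\tilde g$ off the kernel of $L$, and by continuity on all of $Y\cap\tilde Y$ except the origin. ∎

**Lemma 13.** *Under (7.1), $\rho(\Phi)\le\alpha$.*

*Proof.* Choose $Y\in\mathcal G$ for which the rank $r$ of $K_g$ is largest. By Lemma 12, $r\le3\alpha$. A skew kernel of rank $r$ has a nonsingular principal submatrix of order $r$. After a small perturbation, we can therefore choose independent $z_1,\dots,z_{r+1}\in Y$ such that every $g(z_i)$ is nonzero and $[K_g(z_i,z_j)]_{i,j\le r}$ is nonsingular.

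Choose scalars $\beta_i$ with $\beta_{r+1}=1$ and $\sum_i\beta_iK_g(z_i,z_j)=0$ for $j\le r$. Set

$$u=\sum_i\beta_ig(z_i)z_i\neq0,\qquad\phi=\sum_i\beta_i\Phi(z_i).$$

Let $\tilde Y\in\mathcal G$ contain all the $z_i$, and rescale $\tilde g$ to agree with $g$ on $Y\cap\tilde Y$. Then $K_{\tilde g}$ agrees with $K_g$ at the $z_i$ and has rank at most $r$. This forces $\sum_i\beta_iK_{\tilde g}(z_i,y)=0$ throughout $\tilde Y$, that is,

$$u^T\Phi(y)=\tilde g(y)\,y^T\phi\qquad(y\in\tilde Y\setminus\{0\}). \tag{7.5}$$

Taking $\tilde Y=Y$ and $y=u$ shows that $\phi\ne0$.

Define an analytic kernel on all of $\mathbb R^m\setminus\{0\}$ by

$$\Theta(x,y)=(u^T\Phi(x))(y^T\phi)\,x^T\Phi(y)-(u^T\Phi(y))(x^T\phi)\,y^T\Phi(x).$$

On each $\tilde Y$ as above, (7.5) gives $\Theta(x,y)=(x^T\phi)(y^T\phi)K_{\tilde g}(x,y)$, which has rank at most $r$.

A minor of $\Theta$ of order $r+1$ is an analytic function of $2r+2$ vectors. By (7.1), $\dim Y\ge3r+3$. We may thus choose $2r+2$ vectors in $Y$ which, together with the $z_i$, are independent. Every nearby tuple of vectors in $\mathbb R^m$ lies, together with the $z_i$, in a subspace $\tilde Y$ close to $Y$, and so in a member of $\mathcal G$. The minor therefore vanishes on an open set, and hence identically. Thus $\Theta$ has rank $r_0\le r\le3\alpha$.

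Let $O$ be the set where $y^T\phi\ne0$ and $u^T\Phi(y)\ne0$. It is open and dense, since $\phi\ne0$ and $u^T\Phi(u)>0$. Dividing $\Theta$ by $(u^T\Phi(x))(u^T\Phi(y))$ gives the kernel (1.2) with

$$\mu(y)=\frac{y^T\phi}{u^T\Phi(y)}.$$

Hence $\rho\le r_0$.

It remains to improve $r_0\le3\alpha$ to $r_0\le\alpha$. Write $\Theta(x,y)=\eta(x)^T\zeta(y)$, where the values of $\eta$ and of $\zeta$ each span $\mathbb R^{r_0}$. Both factors are analytic, being linear combinations of sections of $\Theta$. Since $m\ge3r_0$, Lemma 10 applies to both. Thus, for a generic chain $(x,y)$ with two parts of length $r_0$, the matrix $[\Theta(x_i,y_j)]$ is nonsingular.

On a chain the second term of $\Theta(x_i,y_j)$ vanishes. The matrix is then $\Omega(x,y)$ with its rows and columns multiplied by scalars. So $\Omega(x,y)$ is nonsingular, and $r_0\le\alpha$. ∎

*Proof of Theorem 5.* We begin with the upper bound. If $m\le2\rho+2$, then $\sigma_q\le m/2\le q+\rho$.

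Otherwise, take $O,\mu$ attaining $\rho$, and consider chains $(x,y)$ with two parts of length $\rho+1$. The map selecting any one member is onto $\mathbb R^m\setminus\{0\}$. By (F1), the chains with every member in $O$ are dense. For these,

$$\Omega(x,y)=[\kappa(x_i,y_j)/\mu(y_j)]$$

is singular. By continuity it is singular for all such chains, so $\alpha\le\rho$. Lemma 6 gives $\sigma_q\le q+\rho$.

Now suppose that either side is at most $m/10$. Then $\sigma=\sigma_q\le m/10$. Lemmas 6 and 8 give $\alpha\le\sigma$ and $\sigma\ge\sigma_1\ge1$.

If $q+\alpha>\sigma$, put $q'=\sigma+1-\alpha$. Then $1\le q'\le q$ and

$$\max\{3\alpha+q',\,2\alpha+2q'\}\le3\sigma+1\le m.$$

Lemma 8 would give $\sigma\ge q'+\alpha=\sigma+1$, which is impossible. Hence $q+\alpha\le\sigma$. In particular $m\ge10\alpha+10$, so Lemma 13 applies and $q+\rho\le q+\alpha\le\sigma$. ∎

Small asymmetry has a concrete meaning. The next lemma needs no regularity.

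**Lemma 14.** *If the kernel (1.2) has rank $r$, there are a symmetric matrix $F$ and a subspace $L$ with $\dim L\le r$ such that*

$$\mu(x)\Phi(x)-Fx\in L\qquad(x\in O). \tag{7.6}$$

*Conversely, (7.6) with $F$ symmetric implies that (1.2) has rank at most $2\dim L$.*

*Proof.* The pairs $(x,\mu(x)\Phi(x))$ span a space of dimension at least $m$, on which the form (7.4) has rank $r$. The radical of this form has dimension at least $m-r$. Each of its elements $(u,\phi)$ satisfies $\mu(y)u^T\Phi(y)=y^T\phi$ on $O$, so $u=0$ implies $\phi=0$.

The radical is therefore the graph of a linear map $F$ on a subspace $U$ of codimension at most $r$. Since the form vanishes on the radical, $u^TFu'=u'^TFu$ on $U$, and $F$ extends to a symmetric matrix. Now (7.6) holds with $L=U^\perp$.

For the converse, put $\psi(x)=\mu(x)\Phi(x)-Fx$. Then $\kappa(x,y)=x^T\psi(y)-y^T\psi(x)$, and each term has rank at most $\dim L$. ∎

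**Corollary 1.** *If $\Phi$ is analytic and $\sigma_q\le m/10$, then (7.6) holds for some $O$ and $\mu$, with $F$ symmetric and $\dim L\le\sigma_q-q$. Conversely, an analytic rule of this form has $\sigma_q\le q+2\dim L$.*

*Proof.* Combine Theorem 5 with Lemma 14. ∎

## 8 Summary

The equivalence of PLS with *Orthomin* does not depend on having a single response. With $q$ responses, the one direction vector is replaced by $q$ running sums. For classical PLS no recursion of the form (3.1) can always do with fewer, once the design has at least $2q$ distinct nonzero singular values.

Altering the weights has a cost which we have determined for linear rules in every dimension, and for analytic rules up to order $m/10$. We have not optimized the constant 10, and we do not determine $\sigma_q$ for general analytic rules beyond that range. Apart from Theorem 2, the lower bounds for $q>1$ allow the mixing vectors to be chosen freely.

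## Appendix A - Implementation

A step of Algorithm 2 needs one product with $A$, one with $A^T$, and $O(n+m(q+r))$ further operations. To this we must add the choice of $c_i$ and the evaluation of $\mu\Phi$, $\eta$ and $\zeta$ at $s_i$. The arrays carried between steps are $X,S,G,H$, which hold $m(3q+r)$ numbers. For classical PLS, $H$ is absent.

By comparison, the recurrence in [7,10] holds $2mk$ numbers for the earlier directions and loadings at step $k$, in addition to $X$ and $S$. The saving matters when the number of factors is large compared with $q$. We make no claim about behavior in floating point arithmetic.

The same algorithm covers de Jong's SIMPLS [8]. That method takes a dominant left singular vector $v_i$ of a matrix $\hat S_i$. Here $\hat S_i$ is $A^TB$ projected orthogonally to $A^TAv_0,\dots,A^TAv_{i-1}$. Write $v_i=\hat S_ic_i$, and apply Algorithm 1 with design $A^T$, responses $A^TB$, the identity rule and these $c_i$.

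By Lemma 1 and induction, its residual matrices are the $\hat S_i$ and its weights are the $Av_i$. These weights are nonzero because $v_i$ is a nonzero vector in the range of $A^T$. Algorithm 2 therefore generates the $\hat S_i$ with $q$ auxiliary vectors, through

$$\hat S_{i+1}=\hat S_i-A^Tp_i\gamma_i^T/\|A^Tp_i\|^2.$$

The SIMPLS coefficients are accumulated as $\sum_i v_iv_i^TA^TB/\|Av_i\|^2$.

## Appendix B - PLS in the case of a smooth weight rule

Theorem 5 fails for rules that are only infinitely differentiable. Let $\mathcal C$ be a narrow double cone about the first coordinate axis. Choose smooth functions $\chi_1,\dots,\chi_m$ of the line through $x$, with disjoint supports inside $\mathcal C$, each equal to 1 on some open set. Put

$$\Phi(x)=x+\epsilon\,(e_1^Tx)\sum_i\chi_i(x)e_i.$$

For small $\epsilon>0$ this is a weight rule, and $y^T\Phi(x)\ne0$ for nonzero $x,y\in\mathcal C$. A chain thus has at most one member in $\mathcal C$, and its other members are mutually orthogonal. Every cross matrix is supported on one row or one column. Hence $\alpha\le1$, and $\sigma_q\le q+1$ by Lemma 6.

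On the other hand, $\rho\ge m-1$. Otherwise (7.6) would hold with $\dim L\le m-2$. For $x\in O$ outside $\mathcal C$, it says that $Fx\equiv\mu(x)x$ modulo $L$. By (F2), $Fx\equiv cx$ for all $x$, with $c$ constant. Where $\chi_i=1$, it then follows that $e_i\in\operatorname{span}\{x\}+L$ for an open set of $x$. Since $L$ has codimension at least two, $e_i\in L$. This holds for every $i$, which is impossible.

## References

1. T. Barth, T. Manteuffel, Multiple Recursion Conjugate Gradient Algorithms, Part I: Sufficient Conditions, *SIAM J. Matrix Anal. Appl.*, Vol. 21, 2000.
2. B. Beckermann, C. Mertens, R. Vandebril, On a Fast Arnoldi Method for BML-Matrices, arXiv:1702.00671, 2017.
3. B. Beckermann, L. Reichel, The Arnoldi Process and GMRES for Nearly Symmetric Matrices, *SIAM J. Matrix Anal. Appl.*, Vol. 30, 2008.
4. G. Birkhoff, Orthogonality in Linear Metric Spaces, *Duke Math. J.*, Vol. 1, 1935.
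5. G. Birkhoff, J. von Neumann, The Logic of Quantum Mechanics, *Ann. of Math.*, Vol. 37, 1936.
6. M. Brešar, P. Šemrl, On Locally Linearly Dependent Operators and Derivations, *Trans. Amer. Math. Soc.*, Vol. 351, 1999.
7. B. Dayal, J. MacGregor, Improved PLS Algorithms, *J. Chemometrics*, Vol. 11, 1997.
8. S. de Jong, SIMPLS: An Alternative Approach to Partial Least Squares Regression, *Chemom. Intell. Lab. Syst.*, Vol. 18, 1993.
9. P. Dewilde, A.-J. van der Veen, *Time-Varying Systems and Computations*, Kluwer, 1998.
10. O.-C. G. Engstrøm, Improving Improved Kernel PLS, arXiv:2607.16138, 2026.
11. V. Faber, Partial Least Squares, Conjugate Gradient and the Fisher Discriminant, Los Alamos report LA-UR 96-3958, 1996.
12. V. Faber, T. Manteuffel, Necessary and Sufficient Conditions for the Existence of a Conjugate Gradient Method, *SIAM J. Numer. Anal.*, Vol. 21, 1984.
13. I. Helland, On the Structure of Partial Least Squares Regression, *Commun. Statist. Simula.*, Vol. 17, 1988.
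14. M. Hestenes, E. Stiefel, Methods of Conjugate Gradients for Solving Linear Systems, *J. Res. Nat. Bur. Standards*, Vol. 49, 1952.
15. A. Höskuldsson, PLS Regression Methods, *J. Chemometrics*, Vol. 2, 1988.
16. N. Krämer, A.-L. Boulesteix, G. Tutz, Penalized Partial Least Squares Based on B-Splines Transformations, arXiv:math/0608576, 2006.
17. Y. Notay, Flexible Conjugate Gradients, *SIAM J. Sci. Comput.*, Vol. 22, 2000.
18. D. O'Leary, The Block Conjugate Gradient Algorithm and Related Methods, *Linear Algebra Appl.*, Vol. 29, 1980.
19. S. Sæbø, T. Almøy, J. Aarøe, A. Aastveit, ST-PLS: A Multi-directional Nearest Shrunken Centroid Type Classifier via PLS, *J. Chemometrics*, Vol. 22, 2008.
20. P. Vernimmen, F. Glineur, B. Goujaud, A. Taylor, Limited-Memory First-Order Methods: Identification, Reconstruction, H-Duality and Application to Optimized Methods, arXiv:2611.21611, 2026.
21. S. Wold, A. Ruhe, H. Wold, W. Dunn, The Collinearity Problem in Linear Regression. The Partial Least Squares (PLS) Approach to Generalized Inverses, *SIAM J. Sci. Stat. Comput.*, Vol. 5, 1984.
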